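# A Short Proof of a Combinatorial 2-Approximation for the Metric Facility Location Problem with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Du, Lu and Xu (Algorithmica 63:191–200, 2012) proved that the metric facility location problem with submodular penalties (FLPSP), with a monotone submodular penalty function given by a value oracle, has a combinatorial 3-approximation algorithm. We give a simpler proof of this guarantee, under the same assumptions and with ratio 2 in place of 3, by using a different primal-dual algorithm. It is a double loop that raises one dual variable at a time, and its only subroutine is submodular function minimization. There is no continuous-time process, no parametric optimization and no pruning phase. Dual feasibility follows from one inequality per facility, read at a single moment of the run.

**Keywords** Facility location · Submodular penalties · Primal-dual algorithm · Dual fitting

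## 1 Introduction

In the *metric uncapacitated facility location problem*, one pays to open facilities and then pays the distance from each client to an open facility. The problem is NP-hard. Two combinatorial approximation algorithms for it matter here. The primal-dual algorithm of Jain and Vazirani [10] opens facilities tentatively and discards some of them afterwards. The greedy algorithm of Jain et al. [9] keeps every facility it opens, and lets connected clients go on offering what they would save by moving.

In the variant with *linear penalties*, a client may be left unserved at an individual price. Charikar et al. [2] obtained ratio 3 for this variant with the first algorithm, and Jain et al. [9] gave ratio 2 with the greedy approach. Byrka and Lewandowski [1] later carried the bifactor guarantee of the greedy algorithm over to it by means of a factor-revealing program.

Hayrapetyan et al. [7] introduced the *facility location problem with submodular penalties* (FLPSP), where the price of the unserved set is a monotone submodular function of that set. Their algorithm rounds the solution of a linear program, and that of Chudak and Nagano [3] rounds the solution of a convex program. Du, Lu and Xu [5] gave a combinatorial 3-approximation algorithm by extending the method of Jain and Vazirani. Li et al. then lowered the combinatorial ratio to 2.375 by adding greedy augmentation [11], obtained ratio 3 by dual fitting [12], and reached ratio 2 by LP rounding, which is not combinatorial [13].

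We give a simpler proof of the main result of [5]: the metric FLPSP, with oracle access to the penalty function, has a polynomial-time combinatorial algorithm whose cost is at most three times the value of a feasible dual solution. We replace the algorithm of [5] rather than reanalyze it, and the factor becomes 2. To our knowledge, this ratio was previously available only through LP rounding.

The proof in [5] grows the dual variables in continuous time and finds event times by minimizing the ratio of a submodular function to a modular one. It then prunes the tentative facilities to a maximal independent set, and bounds the connection cost for three classes of clients by means of witnesses. None of these steps is needed here. Our algorithm repeats one explicit update, and its cost is bounded by adding two inequalities. The metric is used in only one lemma.

Several ingredients are borrowed:

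- The rule for offers, and the accounting that goes with it, are those of Jain et al. [9]. We use them with doubled opening costs, as presented by Cohen-Addad et al. [4]. The closest earlier use of dual fitting for the FLPSP is [12].
- Stopping clients at tight penalty constraints comes from [5], as does the use of the standard fact that a union of tight sets is tight.
- Raising one dual variable at a time between breakpoints goes back to the dual ascent heuristic of Erlenkotter [6]. A greedy algorithm with geometric levels, at a loss of $\varepsilon$ in the ratio, appears in [4].

We add three observations. The distances between facilities can serve as levels, with no loss. Doubling the penalties along with the opening costs makes the budgets pay for the whole solution. Finally, dual feasibility can be read at a single moment, whereas the analyses in [1, 9] combine inequalities from many moments.

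Section 2 states the algorithm, Sect. 3 proves the guarantee, and Sect. 4 closes with remarks.

## 2 The Primal-Dual Algorithm

An instance of the FLPSP consists of a nonempty finite set $F$ of facilities with opening costs $f_i\ge 0$, a finite set $D$ of clients, a metric $c$ on $F\cup D$ (zero distances are allowed), and a penalty function $h:2^D\to\mathbb R_{\ge0}$ given by a value oracle. The function $h$ is monotone and submodular, the latter meaning that

$$h(S\cup T)+h(S\cap T)\le h(S)+h(T),\qquad S,T\subseteq D.$$

We write $c(u,X)=\min_{i\in X}c_{iu}$, with $c(u,\emptyset)=\infty$. We also write $a^+=\max\{a,0\}$, and $v(S)=\sum_{j\in S}v_j$ for a vector $v$. A solution opens a set $X\subseteq F$ and penalizes a set $R\subseteq D$, at cost

$$f(X)+\sum_{j\in D\setminus R}c(j,X)+h(R).$$

We assume $h(\emptyset)=0$. This loses no generality, since subtracting $h(\emptyset)$ from $h$ lowers the cost of every solution by the same amount. If only the facility–client distances are given, we extend them to $F\cup D$ by shortest paths.

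The standard linear relaxation is

$$
\begin{aligned}
\min\ & \sum_{i\in F}f_iy_i+\sum_{i\in F,\,j\in D}c_{ij}x_{ij}+\sum_{S\subseteq D}h(S)z_S\\
\text{s.t.}\ & \sum_{i\in F}x_{ij}+\sum_{S\ni j}z_S\ge1, && j\in D,\\
& 0\le x_{ij}\le y_i,\quad z_S\ge 0, && i\in F,\ j\in D,\ S\subseteq D.
\end{aligned}\tag{2.1}
$$

Its dual, after the multipliers of the constraints $x_{ij}\le y_i$ are eliminated, is

$$
\begin{aligned}
\max\ & v(D)\\
\text{s.t.}\ & \sum_{j\in D}(v_j-c_{ij})^+\le f_i, && i\in F,\\
& v(S)\le h(S), && S\subseteq D,\\
& v\ge 0.
\end{aligned}\tag{2.2}
$$

The algorithm keeps a set $X$ of open facilities, a set $R$ of penalized clients, and a *budget* $\alpha_j$ for each client. The dual solution will be $\alpha/2$. Client $j$ is *active* if $j\notin R$ and $\alpha_j<c(j,X)$, and *frozen* otherwise. Every client $j$, active or frozen, makes to each facility $i$ the *offer*

$$\beta_{ij}=\bigl(\min\{\alpha_j,\,c(j,X)\}-c_{ij}\bigr)^+,$$

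always computed from the current $\alpha$ and $X$. Budgets are raised subject to

$$\alpha(S)\le 2h(S),\qquad S\subseteq D,\tag{2.3}$$

$$\sum_{j\in D}\beta_{ij}\le 2f_i,\qquad i\in F\setminus X.\tag{2.4}$$

Let $0=t_0<t_1<\dots<t_{m-1}$ be the distinct values of $c_{ii'}$ for $i,i'\in F$, and let $t_m=\infty$. We call these numbers *levels*. In round $r$, each active client raises its budget as far toward $t_r$ as it can.

**Algorithm 2.1** (The primal-dual algorithm)

Start with $\alpha=0$ and $X=R=\emptyset$. In each round $r=1,\dots,m$, go through the clients in any order. If client $j$ is active when its turn comes, perform the following *step*.

1. *Raise.* Set $\alpha_j$ to the smallest of these candidates, breaking ties arbitrarily:
   - (a) $t_r$ and $c(j,X)$;
   - (b) $2h(S)-\alpha(S\setminus\{j\})$, for each $S\subseteq D$ containing $j$;
   - (c) $c_{ij}+2f_i-\sum_{k\ne j}\beta_{ik}$, for each $i\in F\setminus X$.
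2. *Update.* If the chosen candidate is of type (b), add the clients of its set $S$ to $R$. If it is of type (c), add its facility $i$ to $X$.

After round $m$, open $X$, penalize $R$, and connect each remaining client to a nearest facility of $X$.

We denote the opening, connection and penalty costs of the output by $F_{SOL}$, $C_{SOL}$ and $P_{SOL}$.

## 3 Analysis

We begin with the basic properties of a run. The only outside result we use, apart from weak duality, is that a submodular function given by a value oracle can be minimized by a combinatorial algorithm, with a number of arithmetic operations and oracle calls polynomial in the size of the ground set [8, 14].

**Lemma 3.1** *Budgets never decrease, and (2.3) and (2.4) hold after every raise and every update. A client that takes a step in round $r$ starts it with budget $t_{r-1}$. At the end all clients are frozen. The algorithm is combinatorial and runs in polynomial time.*

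*Proof* A frozen client stays frozen, because its budget is fixed while $X$ and $R$ only grow. We argue by induction on the steps. Initially (2.3) and (2.4) hold, and all budgets equal $t_0$.

Consider a step of $j$ in round $r$. Candidate (b) is the largest value of $\alpha_j$ that (2.3) allows for $S$. Candidate (c) is the largest value with $(\alpha_j-c_{ij})^++\sum_{k\ne j}\beta_{ik}\le 2f_i$, and this inequality is (2.4) as long as $\alpha_j\le c(j,X)$. Hence no candidate is below the old budget $t_{r-1}$, and the raise preserves (2.3) and (2.4). So does the update, since opening a facility can only lower offers.

After the step, either $\alpha_j=t_r$ or $j$ is frozen. Indeed, type (b) puts $j$ in $R$, and type (c) opens a facility $i$ with $c_{ij}\le\alpha_j$. This completes the induction. Since $\alpha_j\le 2h(\{j\})<t_m$, no client is active after round $m$.

There are at most $|F|^2|D|$ steps. Each takes $O(|F||D|)$ arithmetic operations and, for (b), one minimization of the submodular function $T\mapsto 2h(T\cup\{j\})-\alpha(T)$ over $T\subseteq D\setminus\{j\}$. The numbers stay small: for integer data, each $\alpha_j$ is an integer between $0$ and $2h(\{j\})$. □

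The next lemma shows what the budgets pay for.

**Lemma 3.2** *After every step,*

$$2f(X)+\sum_{j\in D}\min\{\alpha_j,c(j,X)\}=\alpha(D)\qquad\text{and}\qquad 2h(R)\le\alpha(R).$$

*Proof* Both statements hold initially. A raise keeps $\alpha_j\le c(j,X)$, so it adds the same amount to both sides of the equation. When facility $i$ is opened, the offers to it total exactly $2f_i$, and each term $\min\{\alpha_j,c(j,X)\}$ drops by exactly $\beta_{ij}$. So the equation is preserved.

Budgets in $R$ never change. When a set $S$ is added to $R$, we have $\alpha(S)=2h(S)$. By submodularity and (2.3),

$$2h(R\cup S)\le 2h(R)+2h(S)-2h(R\cap S)\le\alpha(R)+\alpha(S)-\alpha(R\cap S)=\alpha(R\cup S).\qquad\square$$

From now on, $\alpha^*$ denotes the vector of final budgets. To check the facility constraints of (2.2), we find for each facility one moment at which all its offers are large.

**Lemma 3.3** *For every $i\in F$,*

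$$\sum_{j\in D}(\alpha^*_j-2c_{ij})^+\le 2f_i.$$

*Proof* The condition

$$\alpha_j\ge\alpha_j^*-c_{ij}\quad\text{for all } j\in D\tag{3.1}$$

holds at the end of the run. If it holds at the start, the sum in the lemma is zero. Otherwise, pause the algorithm just after the raise that first makes (3.1) true, before the update. Say this is a raise of client $k$ in round $r$, and let $\alpha$, $X$ and $\beta$ have their values at the pause. Every raise is capped by the distance to the open facilities, and that distance never increases. Therefore

$$c(j,X)\ge\alpha_j^*\quad\text{if $j$ is raised in this step or a later one.}\tag{3.2}$$

Before this raise, the budget $t_{r-1}$ of $k$ violated (3.1). By the triangle inequality and (3.2),

$$c(i,X)\ge c(k,X)-c_{ik}\ge\alpha_k^*-c_{ik}>t_{r-1}.$$

But $c(i,X)$ is itself a level, so $c(i,X)\ge t_r$. In particular, $i\notin X$.

Now take any client $j$. If $\alpha_j^*>t_r$, then $j$ is raised in a later round, and (3.2) gives $c(j,X)\ge\alpha_j^*$. If $\alpha_j^*\le t_r$, then $c(j,X)\ge c(i,X)-c_{ij}\ge\alpha_j^*-c_{ij}$. In both cases, together with (3.1),

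$$\min\{\alpha_j,c(j,X)\}\ge\alpha_j^*-c_{ij},\qquad\text{and so}\qquad\beta_{ij}\ge(\alpha_j^*-2c_{ij})^+.$$

Summing over $j$ and applying (2.4) proves the lemma. □

The main result now follows.

**Theorem 3.1** *For the metric FLPSP with a monotone submodular penalty function given by a value oracle, Algorithm 2.1 is a polynomial-time combinatorial algorithm whose output costs at most twice the optimal value of (2.1). In particular, it is a 2-approximation algorithm, and hence a 3-approximation algorithm.*

*Proof* Lemma 3.1 gives the running time. It also shows that at the end every client $j\notin R$ has $c(j,X)\le\alpha_j^*<\infty$, so the output is feasible. The two parts of Lemma 3.2 then give

$$2F_{SOL}+C_{SOL}\le\alpha^*(D)$$

and

$$C_{SOL}+2P_{SOL}\le\alpha^*(D\setminus R)+\alpha^*(R)=\alpha^*(D).$$

Adding these inequalities and halving, we get

$$F_{SOL}+C_{SOL}+P_{SOL}\le\alpha^*(D).$$

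By (2.3) and Lemma 3.3, the vector $\alpha^*/2$ is feasible for (2.2). By weak duality, $\alpha^*(D)$ is at most twice the optimal value of (2.1), and that value is at most the cost of an optimal solution. □

## 4 Concluding Remarks

We have shown that a double loop of single-variable raises gives a combinatorial 2-approximation for the metric FLPSP. The factor 2 is tight for Algorithm 2.1. Take one facility of opening cost $0$ and one client at distance $2$ with penalty $1+\varepsilon$, where $0<\varepsilon<1$. The algorithm pays $2$, while the optimum is $1+\varepsilon$.

Two questions remain. The first concerns speed. The algorithm may perform up to $|F|^2|D|$ submodular minimizations, and we claim no improvement in running time over [5]. It would be useful to know how far this number can be reduced while keeping the update as simple. The second is whether a ratio below 2 is possible for the metric FLPSP, by a combinatorial algorithm or otherwise.

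## References

1. Byrka, J., Lewandowski, M.: Concave connection cost facility location and the star inventory routing problem. arXiv:1912.00770 (2019)
2. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proceedings of SODA, pp. 642–651 (2001)
3. Chudak, F.A., Nagano, K.: Efficient solutions to relaxations of combinatorial problems with submodular penalties via the Lovász extension and non-smooth convex optimization. In: Proceedings of SODA, pp. 79–88 (2007)
4. Cohen-Addad, V., Grandoni, F., Lee, E., Schwiegelshohn, C., Svensson, O.: A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. arXiv:2503.10972 (2025)
5. Du, D., Lu, R., Xu, D.: A primal-dual approximation algorithm for the facility location problem with submodular penalties. Algorithmica **63**, 191–200 (2012)
6. Erlenkotter, D.: A dual-based procedure for uncapacitated facility location. Oper. Res. **26**, 992–1009 (1978)
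7. Hayrapetyan, A., Swamy, C., Tardos, É.: Network design for information networks. In: Proceedings of SODA, pp. 933–942 (2005)
8. Iwata, S., Fleischer, L., Fujishige, S.: A combinatorial strongly polynomial algorithm for minimizing submodular functions. J. ACM **48**, 761–777 (2001)
9. Jain, K., Mahdian, M., Markakis, E., Saberi, A., Vazirani, V.V.: Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. J. ACM **50**, 795–824 (2003)
10. Jain, K., Vazirani, V.V.: Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM **48**, 274–296 (2001)
11. Li, Y., Du, D., Xiu, N., Xu, D.: A combinatorial 2.375-approximation algorithm for the facility location problem with submodular penalties. Theor. Comput. Sci. **476**, 109–117 (2013)
12. Li, Y., Du, D., Xiu, N., Xu, D.: A unified dual-fitting approximation algorithm for the facility location problems with linear/submodular penalties. J. Comb. Optim. **27**, 609–620 (2014)
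13. Li, Y., Du, D., Xiu, N., Xu, D.: Improved approximation algorithms for the facility location problems with linear/submodular penalties. Algorithmica **73**, 460–482 (2015)
14. Schrijver, A.: A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J. Comb. Theory Ser. B **80**, 346–355 (2000)
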